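\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{P}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\simpleplus}{SimplE$^{+}$}

\title{Full Expressivity of \simpleplus{} using a Single Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\simpleplus{} is a knowledge graph embedding model whose entity vectors are non-negative, so that inequalities between relation vectors enforce a taxonomy. Fatemi, Ravanbakhsh and Poole showed that it represents any set $\W$ of true triples over entities $\E$ and relations $\R$ with vectors of size $\min(|\E||\R|+1,|\W|+1)$. They use a construction for one bound and an induction for the other. We obtain both bounds from one assignment, verified by one line of calculation. We also show that vectors of the same size can represent $\W$ while enforcing every subsumption that holds in $\W$.
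\end{abstract}

\noindent
A knowledge graph records facts as (head, relation, tail) triples. Embedding models attach vectors to entities and relations, and judge a triple by a score computed from its vectors. A basic requirement on such a model is \emph{full expressivity}: no pattern of true and false triples should be ruled out by the form of the score.

A second requirement comes from taxonomies. If we know that the capital of a country is one of its cities, the model should never find (Canada, hasCapital, Ottawa) more probable than (Canada, hasCity, Ottawa). \citet{fatemi19} introduced \simpleplus{} to meet both requirements. Their main result (their Theorem~4) is full expressivity with two bounds on the embedding size, one in terms of the vocabulary and one in terms of the number of facts. Each bound has its own proof.

This paper shows that one proof is enough. We give a coordinate to each head--relation pair \emph{that occurs in a true triple}, so that all facts of the form (Canada, hasCity, $\cdot$) share a coordinate. These pairs are a subset of all head--relation pairs, and they are also an image of the set of facts. The two bounds are therefore two ways of counting the same coordinates. Head--relation coordinates come from \citet{kazemi18}, and the constant offset that we use comes from \citet{fatemi19}. Our contribution is to observe that keeping only the occurring pairs removes the need for the second argument, and that these coordinates can carry a taxonomy as well.

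\section{Factorization and Embedding}

Fix finite sets $\E$ of entities and $\R$ of relations. A truth assignment is given by its set $\W\subseteq\E\times\R\times\E$ of true triples. We write $[A]$ for $1$ if the statement $A$ holds and for $0$ otherwise. Inequalities between vectors are element-wise.

\textbf{Embeddings:} A \simpleplus{} model of size $k$ gives each entity $e$ a head vector $\vc e^+$ and a tail vector $\vc e^-$ in $\mathbb R_{\ge0}^k$. It gives each relation $r$ a forward vector $\vc r^+$ and an inverse vector $\vc r^-$ in $\mathbb R^k$. Any pair of vectors in $\mathbb R_{\ge0}^k$ is a \emph{legal} entity embedding, whether or not it belongs to a member of $\E$.

\textbf{Tensor factorization:} With $\tuple{\vc x,\vc y,\vc z}=\sum_\ell \vc x_\ell\vc y_\ell\vc z_\ell$, the score of a triple is\footnote{This is the SimplE score as defined by \citet{kazemi18}. Equation~(3) in the arXiv text of \citet{fatemi19} pairs $\vc h^+$ with $\vc t^+$ and $\vc t^-$ with $\vc h^-$. That is a misprint, since it would make every relation symmetric. Their own construction pairs head vectors with tail vectors, as we do.}
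\begin{equation}\label{eq:score}
f(h,r,t)=\tfrac12\bigl(\tuple{\vc h^+,\vc r^+,\vc t^-}+\tuple{\vc t^+,\vc r^-,\vc h^-}\bigr),
\end{equation}
and its probability is the logistic function of the score. The model \emph{represents} $\W$ if $f>0$ on all true triples and $f<0$ on all false ones. Thus the probability $1/2$ strictly separates the two.

\textbf{Taxonomies:} A \emph{subsumption} is a rule $\forall h,t:(h,r,t)\to(h,s,t)$. A model \emph{enforces} it if $f(h,r,t)\le f(h,s,t)$ for all legal embeddings of $h$ and $t$. Likewise, an \emph{inverted subsumption} $\forall h,t:(h,r,t)\to(t,s,h)$ is enforced if $f(h,r,t)\le f(t,s,h)$ for all legal embeddings.

\section{Proposed Construction: Occurring Pairs}

We first prove the theorem of \citet{fatemi19}, with its original bound.

\begin{theorem}[Expressivity]\label{thm:expr}
Every $\W\subseteq\E\times\R\times\E$ is represented by a \simpleplus{} model of size $\min(|\E||\R|+1,\,|\W|+1)$.
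\end{theorem}

\begin{proof}
Let $\Q=\{(a,p):(a,p,b)\in\W\text{ for some }b\}$. Use one coordinate for each $(a,p)\in\Q$ and one more coordinate $*$. For every entity $e$ and relation $r$, set $\vc r^-=\vc 0$ and
\[
\begin{array}{c|cc}
 & (a,p) & * \\ \hline
\vc e^+ & [e=a] & 1\\
\vc r^+ & 2\,[r=p] & -1\\
\vc e^- & [(a,p,e)\in\W] & 1
\end{array}
\]
The entity vectors are non-negative, and
\[
2f(h,r,t)=2\sum_{(a,p)\in\Q}[h=a]\,[r=p]\,[(a,p,t)\in\W]\;-\;1=2\,[(h,r,t)\in\W]-1,
\]
because only $(a,p)=(h,r)$ can contribute, and this pair is in $\Q$ whenever $(h,r,t)\in\W$. So the model represents $\W$. As $\Q$ is a subset of $\E\times\R$ and an image of $\W$, the size $|\Q|+1$ is at most the stated size, which we reach by appending zeros.
\end{proof}

The $+1$ cannot be dropped from the theorem. Take $\E=\{a,b\}$, $\R=\{r\}$ and $\W=\{(a,r,a)\}$. In size~$1$, both $f(a,r,a)$ and $f(b,r,b)$ are non-negative multiples of the number $\vc r^++\vc r^-$, so they cannot have opposite signs.

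We now turn to taxonomies, which Theorem~\ref{thm:expr} does not depend on. The first claim of part~(i) below is Theorem~5 of \citet{fatemi19}. That paper treats expressivity and subsumption separately. Part~(ii) shows that a single model achieves both, with no increase in size.

\begin{theorem}[Subsumption]\label{thm:sub}
\textup{(i)} A \simpleplus{} model enforces $(h,r,t)\to(h,s,t)$ if $\vc r^+\le\vc s^+$ and $\vc r^-\le\vc s^-$. It enforces $(h,r,t)\to(t,s,h)$ if $\vc r^+\le\vc s^-$ and $\vc r^-\le\vc s^+$.

\textup{(ii)} The model in Theorem~\ref{thm:expr} can be chosen to satisfy these inequalities for all subsumptions and inverted subsumptions that hold in $\W$.
\end{theorem}

\begin{proof}
(i) If $\vc x,\vc z\ge\vc 0$, then $\tuple{\vc x,\vc y,\vc z}$ is non-decreasing in $\vc y$. Apply this to both terms of \eqref{eq:score}.

(ii) Keep the coordinates and entity vectors above. Write $\W_r=\{(h,t):(h,r,t)\in\W\}$, and let $\W_r^{\top}$ consist of the same pairs reversed. For $(a,p)\in\Q$, let $B_{a,p}$ be the set of pairs in $\W_p$ with head $a$. For $X\subseteq\E\times\E$, let $\vc v(X)$ have entry $4\,[B_{a,p}\subseteq X]$ at $(a,p)$ and entry $-1$ at $*$. For $h,t\in\E$, the product of the entries of $\vc h^+$ and $\vc t^-$ at $(a,p)$ is $[(h,t)\in B_{a,p}]$, so
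\[
\tuple{\vc h^+,\vc v(X),\vc t^-}=4\,\bigl|\{(a,p)\in\Q:(h,t)\in B_{a,p}\subseteq X\}\bigr|-1.
\]
This is always at least $-1$, and equals $-1$ if $(h,t)\notin X$.

Set $\vc r^+=\vc v(\W_r)$ and $\vc r^-=\vc v(\W_r^\top)$. If $(h,r,t)$ is false, both terms of \eqref{eq:score} are $-1$, so $f(h,r,t)=-1$. If it is true, then $(h,t)\in B_{h,r}\subseteq\W_r$, so the first term is at least $3$ and $f(h,r,t)\ge1$. Hence the model represents $\W$.

Finally, $X\subseteq Y$ implies both $\vc v(X)\le\vc v(Y)$ and $\vc v(X^\top)\le\vc v(Y^\top)$. A subsumption holds in $\W$ when $\W_r\subseteq\W_s$, and an inverted one holds when $\W_r\subseteq\W_s^\top$. These inclusions give the two pairs of inequalities in~(i).
\end{proof}

\section{Related Work}

We group earlier work by the way it builds embeddings. Table~\ref{tab:compare} lists the closest arguments. The proofs above do not rely on any of these results.

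\begin{table}[ht]
\centering
\small
\caption{Arguments that use non-negative entity vectors, and the bounds of Theorem~\ref{thm:expr} that each attains for every $\W$. The HSimplE row assumes an added offset coordinate.}
\label{tab:compare}
\medskip
\begin{tabular}{llcc}
\toprule
Argument & One coordinate per & $|\E||\R|+1$ & $|\W|+1$\\
\midrule
\citet{fatemi19}, construction & pair in $\E\times\R$ & yes & no\\
\citet{fatemi19}, induction & true triple & no & yes\\
\citet{fatemi20}, HSimplE & true triple & no & yes\\
This paper & occurring pair & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Coordinates for all pairs.} \citet[Proposition~1]{kazemi18} prove the bound $|\E||\R|$ for SimplE by letting the head and the relation select a coordinate, in which the tail stores $\pm1$. \citet{fatemi19} store $2$ or $0$ and subtract $1$ in an extra coordinate. Up to the placement of the factor $2$, our assignment is theirs with the coordinates outside $\Q$ deleted. Splitting a tensor into fibers in this way is also the standard method of bounding its rank by a product of two dimensions. See \citet{kolda09} for that bound over the reals and \citet{miettinen11} for Boolean tensors.

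\textbf{Coordinates for facts.} Both \citet{kazemi18} and \citet{fatemi19} reach $|\W|+1$ by induction. They remove a fact, represent the rest, and add a coordinate that corrects the current value $q<0$ of the removed fact. (The printed correction $q+1$ should read $1-q$.) \citet{fatemi20} later gave a direct assignment, with one block of coordinates per fact, for HSimplE, which extends SimplE to higher arities. With an offset added, it can replace the induction, and this gives the simplest proof of Theorem~\ref{thm:expr} that we can assemble from earlier arguments. That proof still has two constructions and two verifications, since $|\W|$ can be as large as $|\E|^2|\R|$. Ours has one of each. Its size $|\Q|+1$ can also be far below both bounds: if $\W=\{a\}\times\{p\}\times\E$, it equals $2$ while both bounds exceed $|\E|$.

\textbf{Other fully expressive models.} TuckER \citep{balazevic19} has a very short expressivity proof, which copies the truth assignment into a core tensor. \simpleplus{} has no such parameter. The proofs for BoxE \citep{abboud20} and ExpressivE \citep{pavlovic23} are inductions that falsify one triple at a time.

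\textbf{Ordered embeddings.} \citet{gutierrez18} show that bilinear models with unrestricted entity vectors capture only very limited hierarchies. Combining non-negativity with an order on relation vectors, as in Theorem~\ref{thm:sub}(i), goes back at least to \citet{demeester16}. It is also used by \citet{ding18}, and by \citet[Chapter~5]{rastogi19}, who treats inverted rules too. The map $\vc v$ adapts the classical device of encoding an element of a partial order by the elements below it. See \citet{vendrov16} for order embeddings in machine learning.

\section{Conclusion and Future Work}

Both expressivity bounds for \simpleplus{} follow from one assignment indexed by the head--relation pairs that occur in the facts. Changing only the relation vectors makes the model enforce every valid subsumption, direct or inverted. These results concern the existence of embeddings, and do not say whether training finds them. A natural next question is which rules with several premises can be enforced within the same embedding size.

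\end{document}
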